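\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\yhat}{{\hat y}}
\newcommand{\Yhat}{{\hat Y}}
\newcommand{\gap}{\Delta\mathrm{suff}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{How Much Memorization Does Sufficiency Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be made to pass a fairness test by memorizing part of the population. For statistical parity, equal opportunity and equalized odds, the least mass that has to be memorized is the value of a linear program. We study this mass for sufficiency, where the problem is not convex, and find two sharp thresholds. Suppose there are $G$ groups, and every class has at most $\theta$ times as many false positives as it has true positives in each single group. If $\theta\le G/(G+1)$, the cheapest memorization is unique and a simple iteration finds it. For every larger $\theta$, approximating the least mass within some constant factor is NP-hard. As $\theta$ approaches $1$, the best possible approximation factor has order $1/(1-\theta)$ unless $\mathrm{P}=\mathrm{NP}$, and the same iteration achieves this order. For $\theta>1$, it is NP-hard to tell whether an exponentially small fraction of the population is enough or a constant fraction is needed.
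\end{abstract}

\section{Introduction}

We consider a multi-class classifier that \emph{memorizes} a subpopulation: it returns the true label there and follows a base classifier elsewhere. Pepin, Igel and Selvan~\cite{pepin} asked how much must be memorized to make such a classifier look fair. They treated statistical parity, equal opportunity and equalized odds, which are additive: each memorized individual shifts the fairness gap by a fixed amount. These metrics cover two of the three standard criteria of group fairness, independence and separation~\cite{barocas}. This paper is about the third. \emph{Sufficiency} requires a prediction to mean the same in every group, in the sense that the label is independent of the group given the prediction.

Under sufficiency, memorization feeds back on itself. Correcting an individual removes a false positive from one class and adds a true positive to another. This changes what the second prediction means in that individual's group, which can force further corrections or make others unnecessary. We determine when this feedback can be controlled. The answer depends on the \emph{false positive ratio} $\theta$, which compares the false positives of a class with its true positives in the least represented of the $G$ groups.

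We prove the following.
\begin{enumerate}
\item For $\theta<1$, repeating the obvious local repair converges to a memorization that satisfies sufficiency. It is the unique optimum if $\theta\le G/(G+1)$, and is within a factor $\theta/(G(1-\theta))$ of optimal otherwise (Theorem~\ref{thm:iteration}).
\item The least memorized mass lies between two explicit multiples of the bias of the base classifier, and both constants are best possible (Corollary~\ref{cor:bounds}).
\item Unless $\mathrm{P}=\mathrm{NP}$, no efficient algorithm improves on the threshold $G/(G+1)$, on the order $1/(1-\theta)$, or on the threshold $1$. This holds for every $G\ge2$ (Theorems~\ref{thm:first} and~\ref{thm:second}).
\end{enumerate}

Two examples indicate how the results apply.

\begin{example}[Manual Correction]
A laboratory sorts samples automatically, and its staff correct some of the results before release. A reported class must have the same meaning for two groups of patients. Suppose that the true positives of each class are evenly split between the groups and that each class has precision at least $3/4$. Then $\theta\le2/3$, and Theorem~\ref{thm:iteration} gives the smallest share of results to correct, together with the kinds of error to correct in each group.
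\end{example}

\begin{example}[Auditing a Supplier]
A delivered model satisfies sufficiency, but the buyer suspects that it consists of a biased model and a table of exceptions. By Corollary~\ref{cor:bounds}, a table that covers a fraction $p_D$ of the population can conceal a sufficiency gap of at most $(1+\theta/G)p_D$.
\end{example}

\paragraph{Related work.}
The memorization model and the question about the memorized mass come from~\cite{pepin}. That paper describes the fair compositions of the memorized set by linear constraints, for two groups, taking the statistics of the classifier on the unmemorized population as given. Its authors point out that these statistics can depend on what is memorized, and mention iterative methods as future work. We fix the base classifier on the whole population, so this dependence is part of our problem.

Sufficiency and calibration became prominent through the impossibility results of Chouldechova~\cite{chouldechova} and Kleinberg et al.~\cite{kleinberg}. For binary labels, Baumann et al.~\cite{baumann} derive optimal decision rules under sufficiency, and Benger and Ligett~\cite{benger} characterize the optimal sufficient classifiers that can be obtained from calibrated scores. These methods post-process a score and have no access to the true label of an individual. The multi-class post-processing of Putzel and Lee~\cite{putzel} covers constraints that are linear in the adjustment probabilities.

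The closest interventions remove individuals. Canetti et al.~\cite{canetti} equalize predictive values by deferring some decisions, and Salimi et al.~\cite{salimi} enforce conditional independence by deleting and inserting records. Under deletion, the problem splits into one rank-one matrix underapproximation for each predicted class. Gillis and Glineur~\cite{gillis} show that rank-one underapproximation is NP-hard when both dimensions grow, and our local repair is the usual rule for optimizing one of its factors when the other is fixed. With two groups, however, deletion leaves only a one-parameter problem per class. The hardness proved here comes from the coupling between classes that memorization creates.

Related hardness results concern the distance from calibration~\cite{qiao} and the pooling problem, another network problem with constraints on mixing ratios, for which Alfaki and Haugland~\cite{alfaki} give a reduction from independent set. Our first reduction also starts from independent set, and uses the standard device of minimizing a concave function over a cube. We know of no earlier bounds, algorithms or hardness results for reaching sufficiency by memorization.

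\section{Setting and Notation}

An individual has a label $Y\in[K]$, a group $A\in[G]$ with $G\ge2$, and a base prediction $\Yhat_0\in[K]$. The variable $D\in\{0,1\}$ indicates memorization, and $p_D:=\PP(D=1)$. The final prediction is $\Yhat=Y$ if $D=1$ and $\Yhat=\Yhat_0$ otherwise. The base classifier is described by
\[
N^a_{y,\yhat}:=\PP(A=a,\ Y=y,\ \Yhat_0=\yhat),
\]
and we assume $N^a_{y,y}>0$ for all $a$ and $y$. A \emph{cell} is a pair $(y,\yhat)$ with $y\neq\yhat$. A \emph{memorization} is a vector $m$, indexed by groups and cells, with entries
\[
m^a_{y,\yhat}:=\PP(A=a,\ Y=y,\ \Yhat_0=\yhat,\ D=1).
\]
We allow $D$ to be randomized, so every $m$ in the box $0\le m^a_{y,\yhat}\le N^a_{y,\yhat}$ can occur. Memorizing a correctly classified individual changes no prediction. We therefore take $p_D=\norm m$, where $\norm\cdot$ is the $\ell_1$ norm. After memorization, the true positives of class $y$ in group $a$ have mass
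\[
t^a_y(m):=N^a_{y,y}+\sum_{\yhat\ne y}m^a_{y,\yhat}.
\]

\begin{definition}[Sufficiency]
A memorization is \emph{fair} if $\PP(Y=y\mid\Yhat=\yhat,A=a)$ does not depend on $a$, for all $y$ and $\yhat$. Equivalently, each cell has a number $\omega_{y,\yhat}\ge0$, its \emph{odds}, such that
\begin{equation}\label{eq:fair}
N^a_{y,\yhat}-m^a_{y,\yhat}=\omega_{y,\yhat}\,t^a_\yhat(m)\qquad\text{for all }a\in[G].
\end{equation}
We write $p_D^*$ for the minimum of $\norm m$ over all fair memorizations.
\end{definition}

The minimum exists because the fair memorizations form a compact set, which contains the memorization of all errors. For the three additive metrics the corresponding constraints are linear in $m$, whereas \eqref{eq:fair} contains products of unknowns.

\begin{definition}[False Positive Ratio]
The base classifier has \emph{false positive ratio at most} $\theta>0$ if
\begin{equation}\label{eq:theta}
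\sum_{a}\sum_{y\neq\yhat}N^a_{y,\yhat}\le\theta\,\min_a N^a_{\yhat,\yhat}\qquad\text{for all }\yhat\in[K].
\end{equation}
\end{definition}

If the true positives did not move, the cheapest way to satisfy \eqref{eq:fair} would be to lower the odds of each cell to those of its best group.

\begin{definition}[Local Repair and Sufficiency Gap]
The \emph{local repair} is the map $\Phi$ from the box of memorizations to itself given by
\begin{equation}\label{eq:phi}
\Phi(m)^a_{y,\yhat}:=N^a_{y,\yhat}-t^a_\yhat(m)\,\min_b\frac{N^b_{y,\yhat}}{t^b_\yhat(m)}.
\end{equation}
The \emph{sufficiency gap} of the base classifier is $\gap:=\norm{\Phi(0)}$.
\end{definition}

The gap is zero exactly when the base classifier satisfies sufficiency. We call a memorization \emph{frugal} if it leaves every cell untouched in at least one group. Since $m\ge0$, the odds in \eqref{eq:fair} cannot exceed the minimum in \eqref{eq:phi}. Hence
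\begin{equation}\label{eq:super}
m\text{ fair}\ \Longrightarrow\ m\ge\Phi(m),\qquad\qquad m\text{ fair and frugal}\iff m=\Phi(m).
\end{equation}

In computational statements, $G$ and $\theta$ are fixed, and the input is an array $N$ of rational numbers satisfying \eqref{eq:theta}. To approximate $p_D^*$ within a factor $R$ means to output a number between $p_D^*$ and $Rp_D^*$.

\section{Results}

We first describe what the local repair achieves, and then show that no efficient method does substantially better. The proofs are in the appendix.

A frugal memorization need not be the cheapest one. Memorizing one unit more than necessary creates true positives, and these can excuse up to $\theta/G$ units of false positives. Each excused unit might otherwise have started a cascade of corrections of total size $1+\theta+\theta^2+\cdots$. For $\theta<1$, this suggests that the return on the extra unit is at most
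\[
\Lambda:=\frac{\theta}{G(1-\theta)}.
\]
The first theorem confirms this. Note that $\Lambda\le1$ exactly when $\theta\le G/(G+1)$.

\begin{theorem}\label{thm:iteration}
Suppose that the false positive ratio is at most $\theta<1$.
\begin{enumerate}
\item There is exactly one fair and frugal memorization $m^*$, and $\norm{\Phi^k(0)-m^*}\le\theta^k$ for all $k$.
\item If $\theta\le G/(G+1)$, then $m^*$ is the unique fair memorization of least mass. Otherwise $\norm{m^*}\le\Lambda\,p_D^*$.
\item Given $\eta\in(0,1)$, a rational and exactly fair memorization $m$ with $\norm{m-m^*}\le\eta$ can be computed in time polynomial in the input size and $\log(1/\eta)$.
\end{enumerate}
\end{theorem}

The optimum can be irrational even for two labels and two groups. In units of $1/32$, let each class have $6$ true positives in each group, and let the two cells have masses $(3,1)$ and $(1,3)$ in the two groups. Then \eqref{eq:theta} holds with $\theta=2/3$. The fixed point memorizes $x$ units from the larger entry of each cell, where $x=3-6/(6+x)$. Thus $p_D^*=(\sqrt{57}-3)/32$, which is not the value of any linear program with rational coefficients.

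The least mass can also be estimated without iterating.

\begin{corollary}\label{cor:bounds}
If the false positive ratio is at most $\theta$, then
\[
p_D^*\ge\frac{\gap}{1+\theta/G},\qquad\text{and, if }\theta<1,\qquad p_D^*\le\frac{\gap}{1-\theta}.
\]
Both constants are best possible. For $\theta\ge1$, the ratio $p_D^*/\gap$ is unbounded.
\end{corollary}

The lower bound turns the additive error in Theorem~\ref{thm:iteration} into a relative one. So for $\theta<1$, the mass $p_D^*$ can be approximated efficiently within any factor larger than $\max\{1,\Lambda\}$. The next result shows that the threshold $G/(G+1)$ applies to all efficient algorithms.

\begin{theorem}\label{thm:first}
For every $G\ge2$ and every $\theta>G/(G+1)$ there is a $\delta>0$ such that approximating $p_D^*$ within a factor $1+\delta$ is NP-hard for classifiers with false positive ratio at most $\theta$.
\end{theorem}

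A second transition occurs at $\theta=1$, where cascades of corrections need no longer die out.

\begin{theorem}\label{thm:second}
For every $G\ge2$ there is a $\kappa\in(0,1/3]$ such that the following tasks are NP-hard for classifiers with false positive ratio at most $\theta$.
\begin{enumerate}
\item For $1-\kappa<\theta<1$: approximating $p_D^*$ within a factor $\kappa/(1-\theta)$.
\item For $\theta=1$: approximating $p_D^*$ within a factor $\max\{1,\kappa K\}$.
\item For $\theta>1$: distinguishing $p_D^*\le2^{-\kappa'K}$ from $p_D^*\ge\kappa'$, where $\kappa'>0$ depends only on $G$ and $\theta$.
\end{enumerate}
This remains true if every class has precision at least $0.99$ in every group.
\end{theorem}

The last sentence explains the form of \eqref{eq:theta}. High precision within each group does not make the problem easy, because the false positives of a large group can still be numerous compared with the true positives of a small one.

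\section{Conclusion}

The cost of reaching sufficiency by memorization has three regimes. Up to a false positive ratio of $G/(G+1)$, it never pays to correct the same kind of error in all groups, and the optimum is the fixed point of a contraction. Between $G/(G+1)$ and $1$, the optimum is hard to find, but it stays proportional to the bias of the base classifier. Beyond $1$, even its order of magnitude is hard to determine. For two groups the thresholds are $2/3$ and $1$. The additive metrics have no such computational transitions.

These are worst-case statements about exact sufficiency, so they do not show that sufficiency is hard to game in practice. Our hard instances contain classes that are dominated by one group. It remains open where the thresholds lie when every class is balanced across groups, and what the best constant in the approximation factor is.

\appendix
\section{Proofs}

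The positive results rest on an asymmetric bound on the slopes of $\Phi$. For a vector $z$, let $\alpha(z):=\sum_i\max\{z_i,0\}$ and $\beta(z):=\sum_i\max\{-z_i,0\}$.

\begin{lemma}\label{lem:slope}
Assume \eqref{eq:theta}. For any memorizations $m,m'$ there is a matrix $J$ with $\Phi(m)-\Phi(m')=J(m-m')$ such that every column $z$ of $J$ satisfies
\begin{equation}\label{eq:slope}
\alpha(z)+G\beta(z)\le\theta\qquad\text{and}\qquad\norm z<\theta.
\end{equation}
\end{lemma}

\begin{proof}
Move from $m'$ to $m$ one coordinate at a time. Let the corresponding column of $J$ be the average of the partial derivative of $\Phi$ along that segment, or zero if the coordinate does not change. The map $\Phi$ is continuous and piecewise smooth on each segment, and $\alpha+G\beta$ and $\norm\cdot$ are convex. It therefore suffices to prove \eqref{eq:slope} for the partial derivative at all but finitely many points of the segment.

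Raising one coordinate of the memorization raises a single value $t^a_\yhat$ at unit rate, and so affects only the cells $(y,\yhat)$. We drop the index $\yhat$ and put
\[
\omega_y:=\min_bN^b_y/t^b,\qquad T:=\sum_bt^b,\qquad\tau:=\min_bt^b,\qquad W_y:=\omega_yT/\tau.
\]
We have $\omega_yt^b\le N^b_y$ for all $b$, and memorization only increases true positives. So \eqref{eq:theta} gives
\begin{equation}\label{eq:W}
\sum_{y\ne\yhat}W_y\le\theta.
\end{equation}
Outside finitely many points, each cell is locally in one of two cases.
\begin{itemize}
\item The value $\omega_y$ is constant. Then $\Phi^a_y$ decreases at rate $\omega_y\le W_y/G$, and the other entries of the cell are constant.
\item The value $\omega_y$ equals $N^a_y/t^a$. Then $\Phi^a_y=0$, and $\Phi^b_y$ increases at rate $\omega_yt^b/t^a$ for $b\ne a$. These rates add up to $\omega_y(T-t^a)/t^a\le W_y(1-\tau/T)$.
\end{itemize}
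In both cases the cell contributes at most $W_y$ to $\alpha+G\beta$. Since $1/G\le1-\tau/T$, it contributes at most $W_y(1-\tau/T)$ to the norm. Summing over $y$ and using \eqref{eq:W} proves \eqref{eq:slope}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iteration}]
By Lemma~\ref{lem:slope}, $\Phi$ is a $\theta$-contraction of a box of diameter at most $1$. The first statement follows from Banach's fixed point theorem and \eqref{eq:super}.

For the second, let $m\ne m^*$ be fair and put $w:=m-\Phi(m)$. Then $w\neq0$, and $0\le w\le m$ by \eqref{eq:super}. Lemma~\ref{lem:slope} for the pair $m,m^*$ gives $(I-J)(m-m^*)=w$. All columns of $J$ have norm less than $\theta<1$, so $I-J$ is invertible. With $V^\top:=\mathbf 1^\top(I-J)^{-1}$ we obtain
\begin{equation}\label{eq:V}
\norm m-\norm{m^*}=V^\top w,\qquad V_j=1+\sum_iV_iJ_{ij}.
\end{equation}
The second identity implies $\norm V_\infty<1/(1-\theta)$. Apply it at an index where $V$ takes its minimum $V_{\min}$, and let $z$ be the corresponding column. Then
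\[
V_{\min}\ge1+\alpha(z)V_{\min}-\beta(z)\norm V_\infty.
\]
The point $(\alpha(z),\beta(z))$ lies in the triangle with vertices $(0,0)$, $(\theta,0)$ and $(0,\theta/G)$. Hence
\[
V_{\min}\ge\min\Bigl\{1,\ 1+\theta V_{\min},\ 1-\frac\theta G\norm V_\infty\Bigr\}.
\]
If one of the first two terms attains the minimum, then $V_{\min}\ge1$. In all cases, therefore, $V_{\min}>1-\Lambda$. By \eqref{eq:V},
\[
\norm{m^*}<\norm m+(\Lambda-1)\norm w.
\]
For $\Lambda\le1$ this gives $\norm{m^*}<\norm m$. For $\Lambda>1$ it gives $\norm{m^*}<\Lambda\norm m$, because $\norm w\le\norm m$.

For the third statement, we leave some slack and then solve a linear system. Let $\gamma:=(1-\theta)\eta/3$ and $\nu:=\min_{a,y}N^a_{y,y}$, decreasing $\gamma$ slightly if necessary to make it rational. Identify $N$ with its restriction to the cells. The map $\Phi_\gamma(m):=\gamma N+(1-\gamma)\Phi(m)$ is also a $\theta$-contraction of the box. Iterate it, rounding each iterate down to polynomially many bits. In polynomial time this gives a rational memorization $\tilde m$ with $\norm{\tilde m-\Phi_\gamma(\tilde m)}\le\gamma\nu/2$. Define
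\[
\omega_{y,\yhat}:=(1-\gamma)\min_b\frac{N^b_{y,\yhat}}{t^b_\yhat(\tilde m)},\qquad
\Psi(m)^a_{y,\yhat}:=N^a_{y,\yhat}-\omega_{y,\yhat}\,t^a_\yhat(m).
\]
By \eqref{eq:W} we have $\sum_y\omega_{y,\yhat}\le\theta/G\le1/2$, so the affine map $\Psi$ is a $\frac12$-contraction of the whole space. Its fixed point $m$ is rational and is found by Gaussian elimination.

Since $\Psi(\tilde m)=\Phi_\gamma(\tilde m)$, we have $\norm{m-\tilde m}\le\gamma\nu$. Every ratio $t^a_y(m)/t^a_y(\tilde m)$ therefore lies in $[1-\gamma,1+\gamma]$, and $0\le\omega_{y,\yhat}t^a_\yhat(m)\le N^a_{y,\yhat}$. Thus $m$ lies in the box and satisfies \eqref{eq:fair}. Finally, $\norm{\tilde m-\Phi(\tilde m)}\le2\gamma$, so $\norm{m-m^*}\le\gamma+2\gamma/(1-\theta)\le\eta$.
\end{proof}

\paragraph{Networks.}
The remaining proofs construct base classifiers, which we describe as acyclic networks. A node is a class $y$, with \emph{base vector} $(N^a_{y,y})_a$. An arc from $\yhat$ to $y$ is the cell $(y,\yhat)$, with \emph{capacity vector} $(N^a_{y,\yhat})_a$. All other cells are empty. We do not normalize the total mass to $1$. The least mass of a fair memorization is called the \emph{optimum} of the network, and dividing it by the total mass gives $p_D^*$.

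In this language, the true positive vector of a node is its base vector plus the memorized masses on its incoming arcs. A memorization is fair if the unmemorized part of each arc is a multiple of the true positive vector of its tail. We can thus build a fair memorization by choosing the odds of the arcs in topological order, subject only to the capacities. Condition \eqref{eq:theta} says that the total capacity leaving a node is at most $\theta$ times the smallest entry of its base vector.

We call the first two groups $+$ and $-$, and any further groups \emph{spare}. Let $H$ be a large integer. We use three components.

A \emph{sink} is a node with base vector $(1,\dots,1)$ and no outgoing arcs.

A \emph{switch} with range $\varepsilon\in(0,1/2]$ is a node with base vector $(1,\dots,1)$ and a single incoming arc. This arc starts at a separate node that has base vector $(H,1,\dots,1)$ and no other arcs. Its capacity is $\bar x\,(1,1/H,\dots,1/H)$, where $\bar x:=\varepsilon/(1-(1+\varepsilon)/H)$. For large $H$, the separate node satisfies \eqref{eq:theta} whenever $\theta\ge2/3$. The fair choices on the arc are $x\,(1,1/H,\dots,1/H)$ with $0\le x\le\bar x$. They make the true positive vector of the switch proportional to $(1+\xi,1,\dots,1)$, where $x=\xi/(1-(1+\xi)/H)$. So the \emph{position} $\xi$ can be any number in $[0,\varepsilon]$, and choosing it costs $\xi+O(1/H)$. A switch can have two kinds of outgoing arcs, each with a \emph{size} $c>0$.
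\begin{itemize}
\item A \emph{falling arc} has capacity $c\,(1+\varepsilon,1,\dots,1)$. Its coordinatewise least fair choice memorizes $c(\varepsilon-\xi)$ in group $+$ and nothing else.
\item A \emph{rising arc} has capacity $c\,(1,\dots,1)$. Its coordinatewise least fair choice memorizes nothing in group $+$ and $c\xi/(1+\xi)$ in every other group.
\end{itemize}

A \emph{relay} has a size $\sigma>0$, a gain $g>0$, a threshold $s\in[0,\sigma]$ and an allowance $B\in[0,\sigma]$. One of the groups $\pm$ is its \emph{input group} and the other is its \emph{output group}. It is a node with a single outgoing arc, as follows.
\begin{center}
\begin{tabular}{l|ccc}
&input group&output group&each spare group\\\hline
base vector&$\sigma$&$\sigma H$&$\sigma$\\
outgoing capacity&$g(\sigma+s)/H$&$g\sigma$&$g(\sigma+B)/H$
\end{tabular}
\end{center}
It satisfies \eqref{eq:theta} if $g(1+2G/H)\le\theta$. Its \emph{response} is the nondecreasing function
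\[
f(u):=g\sigma\,\frac{\max\{u-s,0\}}{\sigma+u},\qquad u\ge0.
\]
A relay is \emph{standard} if $\sigma=B=1$ and $s=0$. A \emph{chain} is a path of relays that ends in a sink, in which the output group of each relay is the input group of the next.

\begin{lemma}\label{lem:relay}
Suppose that the memorized masses entering a relay total $u$ in its input group and $u'$ in its output group. Let $\bar u$ and $\bar u'$ be the masses memorized on its outgoing arc in the output group and the input group, respectively.
\begin{enumerate}
\item[(a)] Every fair choice has $\bar u\ge f(u)-gu'/H$. If $s=0$ and $u'\le u$, it also has $\bar u'\le\bar u$.
\item[(b)] If at most $B$ enters in each spare group, there is a fair choice with $\bar u\le f(u)$. If moreover $s=u=0$ and $u'\le B$, this choice has $\bar u=0$ and memorizes at most $2gB/H$ in each other group.
\end{enumerate}
\end{lemma}

\begin{proof}
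If the outgoing arc has odds $\omega$, then
\[
\bar u=g\sigma-\omega(\sigma H+u'),\qquad\bar u'=g(\sigma+s)/H-\omega(\sigma+u).
\]
These are nonnegative exactly when
\[
\omega\le\bar\omega:=\min\Bigl\{\frac{g\sigma}{\sigma H+u'},\ \frac{g(\sigma+s)}{H(\sigma+u)}\Bigr\}.
\]
In that case $\omega\le g/H$ and $g\sigma-\omega\sigma H\ge f(u)$, which gives the first claim of (a). For $s=0$ we have $\bar u-H\bar u'=\omega(Hu-u')$, which gives the second.

For (b), take $\omega=\bar\omega$. The spare capacities are respected because $\omega\le g/H$. If the first term attains the minimum, then $\bar u=0$. Otherwise $\bar u\le g\sigma-\omega\sigma H\le f(u)$. If $s=u=0$ and $u'\le B$, the first term attains the minimum and $\omega\sigma\ge(g/H)(\sigma-B/H)$. Each other group then has at most $g(\sigma+B)/H-\omega\sigma\le2gB/H$ memorized.
\end{proof}

For relays of size $1$ and threshold $0$, the response $f(u)=gu/(1+u)$ is increasing, strictly concave and $g$-Lipschitz. For a chain of $L$ such relays we put
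\[
\Gamma(u):=\sum_{k=0}^Lf^{k}(u),
\]
where $f^k$ is the $k$-th iterate. The function $\Gamma$ is increasing and concave, with $\Gamma(0)=0$ and $\Gamma'(0)=1+g+\dots+g^L$.

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
Lemma~\ref{lem:slope} with $m'=0$ shows that every memorization satisfies
\[
\gap-\frac\theta G\norm m\le\norm{\Phi(m)}\le\gap+\theta\norm m.
\]
A fair $m$ has $\norm m\ge\norm{\Phi(m)}$, which gives the lower bound. Taking $m=m^*$ gives the upper bound.

To see that the constants are optimal, start with an arc of capacity $(u,0,\dots,0)$, for a small $u>0$, that leaves a node with base vector $(1,\dots,1)$. Its odds must be $0$, so it must be memorized completely.

First let this arc enter a node with base vector $(1,\dots,1)$, and join that node to a sink by an arc of capacity $c\,(1+u,1,\dots,1)$ with $c=\theta/(G+u)$. The unnormalized gap is $(1+c)u$. Memorizing only the first arc is fair, so the optimum is $u$. Letting $u\to0$ shows that the lower bound is tight.

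Next let the arc enter a chain of $L$ relays with $\sigma=1$, $s=B=0$, gain $g<\min\{\theta,1\}$ and first input group $+$. The capacities in the chain are proportional to the base vectors of their tails, so the unnormalized gap is $u$. By Lemma~\ref{lem:relay}(a), the optimum is at least $\Gamma(u)-O(1/H)$. Let $H\to\infty$, $u\to0$, $L\to\infty$ and $g\to\min\{\theta,1\}$, in this order. The resulting lower bound on $p_D^*/\gap$ tends to $1/(1-\theta)$ if $\theta<1$, and to infinity otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
We use the following known result~\cite{chlebik}: for some $\delta_0>0$, it is NP-hard to estimate the independence number $\iota$ of a $3$-regular graph on $n$ vertices up to an additive error $\delta_0n$.

We may assume $\theta<1$. Since $\Lambda>1$, there are positive rationals $g<\theta$ and $c_0<\theta/G$ and an integer $L$ with $c_0(1+g+\dots+g^L)>1$. Fix a rational $\varepsilon\in(0,1/2]$ so small that
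\begin{equation}\label{eq:profit}
\Gamma(c_0\varepsilon)>\varepsilon\qquad\text{and}\qquad(G+\varepsilon)c_0<\theta.
\end{equation}
Below we choose rationals $c>0$ and $c_1\in(0,c_0)$, and finally $H$. None of these constants depends on the graph.

\emph{The network.} All relays are standard with gain $g$. Each vertex $v$ gets a switch with range $\varepsilon$, from which a falling arc of size $c_1$ leads to its own chain of $L$ relays with first input group $+$. Each ordered pair $(v,w)$ of adjacent vertices gets a relay with input group $+$, whose outgoing arc leads to a sink. This relay receives a falling arc of size $c$ from the switch of $v$. It also receives the outgoing arc of a second relay, which has input group $-$ and is fed by a rising arc of size $c$ from the switch of $w$. Condition \eqref{eq:theta} holds if $(G+\varepsilon)(c_0+6c)\le\theta$ and $H$ is large.

\emph{Its optimum.} Put $F(\xi):=c(\varepsilon-\xi)$ and $U(\xi):=c\xi/(1+\xi)$, and define
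\begin{align*}
\psi(\xi,\xi')&:=F(\xi)+(G-1)U(\xi')+f(U(\xi'))+f\bigl(F(\xi)+f(U(\xi'))\bigr),\\
Q(\xi)&:=\sum_v\bigl(\xi_v+\Gamma(c_1(\varepsilon-\xi_v))\bigr)+\sum_{(v,w)}\psi(\xi_v,\xi_w),\qquad\xi\in[0,\varepsilon]^n.
\end{align*}
Consider a fair memorization with switch positions $\xi$. On every falling and rising arc it memorizes at least the least fair choice. The masses entering a relay are bounded by a constant, and the network has constant depth. Applying Lemma~\ref{lem:relay}(a) in topological order therefore shows that its total mass is at least $Q(\xi)-O(n/H)$.

Conversely, given $\xi$, take the least fair choice on all falling and rising arcs, and the choice of Lemma~\ref{lem:relay}(b) at all relays. This is allowed because less than $1$ enters any relay in a spare group. Outside the output group, the arcs leaving relays have capacity $O(1/H)$. So this memorization has mass at most $Q(\xi)+O(n/H)$, and the optimum is $\min Q+O(n/H)$.

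\emph{Minimizing $Q$.} The function $F$ is affine, $U$ is concave, and $f$ and $\Gamma$ are concave and increasing. Hence $Q$ is concave and attains its minimum at a point $\varepsilon\mathbf 1_S$, where $S$ is a set of vertices. Let $e(S)$ be the number of edges inside $S$. As the graph is $3$-regular,
\[
Q(\varepsilon\mathbf 1_S)=Q(0)-r|S|+\rho\,e(S),
\]
where
\begin{align*}
r&:=\Gamma(c_1\varepsilon)-\varepsilon-3\bigl(\psi(\varepsilon,0)+\psi(0,\varepsilon)-2\psi(0,0)\bigr),\\
\rho&:=2\Bigl(f(c\varepsilon)+f\bigl(f(U(\varepsilon))\bigr)-f\bigl(c\varepsilon+f(U(\varepsilon))\bigr)\Bigr).
\end{align*}
We have $\rho>0$ because $f$ is strictly concave and $f(0)=0$. Neither $\psi$ nor $\rho$ depends on $c_1$, and $\psi\to0$ uniformly as $c\to0$. By \eqref{eq:profit}, we can fix $c$ so small that $(G+\varepsilon)(c_0+6c)\le\theta$, that $r<0$ for $c_1=0$, and that $r>0$ for $c_1=c_0$. By continuity, some rational $c_1\in(0,c_0)$ gives $0<r<\rho$.

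With this choice, removing from $S$ an endpoint of an edge inside $S$ decreases $Q$. So every minimizing $S$ is independent, and the optimum of the network is
\[
Q(0)-r\iota+O(n/H).
\]
Here $Q(0)=O(n)$ and the total mass are known. An approximation of $p_D^*$ within a factor $1+\delta$ therefore determines $\iota$ up to an error $O((\delta+1/H)n)$. This is less than $\delta_0n$ for a large constant $H$ and a small constant $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
We use the following form of the PCP theorem~\cite{feige}. Consider CNF formulas on $n$ variables in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta_0$ of the clauses. We call the latter \emph{far from satisfiable}. After adjusting the constants, we may assume that $\theta\in[2/3,2]$ is rational and that $n$ is large.

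\emph{The tests.} In the first part of the network, all relays have $\sigma=B=1$ and gain $1/2$, and the parameter $H$ is a large constant $H_0$ that depends only on $G$. Let $c:=1/(1000G)$. Each variable gets a switch with range $1/2$, whose position we write as $\xi=x/2$ with $x\in[0,1]$. The value $x=1$ stands for true.

A \emph{rising line} is a rising arc of size $c$ followed by its own standard relay with input group $-$. The response of this relay to the least fair choice on the arc is
\[
R(x)=\frac{c\xi}{2(1+(1+c)\xi)}=b\,\frac{(1+\mu)x}{1+\mu x},\qquad\text{where }\mu:=\frac{1+c}2,\quad b:=\frac{c}{4(1+\mu)}.
\]
Thus $R(0)=0$ and $R(1)=b$. Since $\mu\ge1/2$,
\begin{equation}\label{eq:bulge}
R(x)\ge bx+\frac b3\,x(1-x).
\end{equation}
A \emph{falling line} is a falling arc of size $2b\le c$. Its least fair choice delivers $b(1-x)$ in group $+$.

A \emph{test} is a relay with input group $+$. Each variable has a test with threshold $b$, fed by one rising line and one falling line from its switch. Each clause has a test with threshold $2b$, fed by a falling line for each positive literal and a rising line for each negative literal. A switch has seven outgoing arcs, of total capacity at most $7c(G+\frac12)<2/3$, so \eqref{eq:theta} holds at all nodes so far. Let $B_0=\Theta(n)$ be the total capacity of all arcs so far, including those that leave the tests.

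\emph{The chain.} All tests feed the first relay of a chain of $L$ relays, with first input group $-$. These relays have a parameter $H\ge1000G$, size $\sigma\ge HB_0$, gain $g:=\theta/(1+2G/H)$, threshold $0$ and allowance $B_0$. They satisfy \eqref{eq:theta}. At every node of the network and in every group, the outgoing capacity is at most $1/99$ of the base entry. Hence all precisions are at least $0.99$.

\emph{Satisfiable formulas.} Set the switches according to a satisfying assignment. Take the least fair choice on all falling and rising arcs, and the choice of Lemma~\ref{lem:relay}(b) at all relays. No test receives more than its threshold in group $+$. So the chain receives nothing in its input group and at most $B_0$ in every other group. The last part of Lemma~\ref{lem:relay}(b) now applies to each relay of the chain in turn. As $g\le2$, the optimum is at most
\begin{equation}\label{eq:yes}
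B_0\,(1+4GL/H).
\end{equation}

\emph{Formulas far from satisfiable.} Take any fair memorization, and round the values $x$ to obtain an assignment. Call a variable \emph{undecided} if $1/4<x<3/4$. By Lemma~\ref{lem:relay}(a) and \eqref{eq:bulge}, the test of an undecided variable receives at least $b+b/16-O(1/H_0)$ in group $+$. Likewise, the test of a violated clause without undecided variables receives at least $2b+b/4-O(1/H_0)$.

At least $5\delta_0n/3$ clauses are violated, and each variable occurs in five clauses. So there are at least $\delta_0n/3$ tests of these two kinds. For large $H_0$, the input of each exceeds its threshold by at least $b/32$, and by Lemma~\ref{lem:relay}(a) it passes on at least $b/200$ in group $-$.

Let $u_k$ and $u'_k$ be the memorized masses that enter the $k$-th relay of the chain in its input and output group. We have shown that $u_1\ge c_2n$, where $c_2:=\delta_0b/600$. The arcs leaving the tests have total capacity $O(n/H_0)$ in group $+$, so $u'_1\le u_1$ for large $H_0$. By Lemma~\ref{lem:relay}(a) and induction, $u'_k\le u_k$ for all $k$, and
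\[
u_{k+1}\ge h(u_k),\qquad\text{where }h(u):=gu\Bigl(\frac\sigma{\sigma+u}-\frac1H\Bigr).
\]
The capacities give $u_k\le2\sigma$, and $h$ is increasing on $[0,2\sigma]$ because $H\ge9$. For $u\le\sigma/H$ we have $h(u)\ge\lambda u$, where $\lambda:=g(1-2/H)$ satisfies $\theta(1-3G/H)\le\lambda<\theta$. Therefore
\begin{equation}\label{eq:no}
c_2n\le u_1\le B_0,\qquad u_{k+1}\ge\lambda\min\{u_k,\sigma/H\},
\end{equation}
and the memorized mass is at least $u_1+\dots+u_L$.

\emph{The case $\theta\le1$.} Take $H=1000GL$ and $\sigma=HB_0$. Then \eqref{eq:yes} is at most $2B_0$. On the other hand, \eqref{eq:no} and Bernoulli's inequality give $u_k\ge\lambda^{k-1}c_2n\ge\theta^{k-1}c_2n/2$ for $k\le L$. The bounds on the optimum for the two kinds of formula thus differ by a factor of at least
\[
\frac{c_2n}{4B_0}\sum_{k=0}^{L-1}\theta^k,
\]
where $c_2n/(4B_0)$ is bounded below by a positive constant that depends only on $G$. For $\theta<1$, choosing $L$ with $\theta^L\le1/2$ gives the first statement. For $\theta=1$, choosing $L=n$ gives the second, since $K=\Theta(n)$.

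\emph{The case $\theta>1$.} Fix a constant $H\ge1000G$ for which $\lambda>1$, and take $L=2n$ and $\sigma=HB_0\lambda^n$. All numbers have polynomially many bits, $K=\Theta(n)$, and the total mass is $\Theta(n\sigma)$. For a satisfiable formula, \eqref{eq:yes} gives $p_D^*=O(B_0/\sigma)=O(\lambda^{-n})$. For a formula that is far from satisfiable, \eqref{eq:no} gives
\[
u_k\ge\min\{\lambda^{k-1}c_2n,\ \sigma/H\}=\Omega(\sigma)\qquad\text{for }n<k\le2n.
\]
The optimum is then $\Omega(n\sigma)$, so $p_D^*=\Omega(1)$. This proves the third statement.
\end{proof}

\end{document}
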